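# NECESSARY OPTIMALITY CONDITIONS WITHOUT CALMNESS FOR MONOTONE NONCONVEX BILEVEL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combined MPEC and value function approach of Ye and Zhu gives a Karush–Kuhn–Tucker (KKT) condition for nonconvex bilevel programs under a weak calmness hypothesis. We remove this hypothesis for monotone programs. In these programs the lower level is submodular, the leader does not lose from a larger response, and one direction of the leader's variable lowers all marginal costs of the follower, leaves the follower's constraints unchanged, and relaxes those of the leader. We assume bounded lower level feasible sets and standard lower level constraint qualifications, including linear independence at the chosen response. Every local solution at which the follower takes the greatest optimal response then satisfies a combined KKT system with signed and explicitly bounded multipliers. It is S-stationary if all biactive constraints are upper bounds, and M-stationary if they are upper or lower bounds. No genericity, second order sufficiency, or isolatedness of lower level solutions is assumed. For interior responses in a fixed set, strictly monotone preferences, and a Lipschitz Hessian, we also prove partial calmness with an explicit penalty parameter that is optimal up to an absolute constant. These results follow from a multiplier rule for general bilevel programs in which the follower's local deviations are restricted to a cone.

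**Key words.** bilevel programming, necessary optimality conditions, partial calmness, value function, submodularity

**AMS subject classifications.** 90C46, 90C26

## 1. Introduction.

Our subject is the optimistic bilevel program

$$\text{BLPP}\qquad \min_{x,y}\ F(x,y)\quad\text{s.t.}\quad y\in S(x),\quad G(x,y)\le0 .$$

Here $S(x)$ and $V(x)$ are the solution set and the optimal value of

$$\min_y\ f(x,y)\quad\text{s.t.}\quad y\in Y(x):=\{y: g(x,y)\le 0\},$$

with $x\in R^n$ and $y\in R^m$. The functions $F,G$ are $C^1$ and $f,g$ are $C^2$. No convexity is assumed.

Inequalities between vectors are componentwise, $y\wedge z$ and $y\vee z$ are the componentwise minimum and maximum, and $\mathbf 1=(1,\dots,1)$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$ norm. The lower level Lagrangian is $L=f+u^\top g$, and $M^1(x,y)$ is the set of lower level KKT multipliers. We put $\nabla^2_{xy}f:=\nabla_x(\nabla_yf)$. Derivatives without arguments are evaluated at the reference point $(\bar x,\bar y)$, where the following assumption is in force throughout.

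**(A)** The sets $Y(x)$ are uniformly bounded for $x$ near $\bar x$. The lower level constraints satisfy the Mangasarian–Fromovitz constraint qualification (MFCQ) at every point of $S(\bar x)$, and the linear independence constraint qualification (LICQ) at $\bar y$.

Apart from LICQ, which Ye and Zhu do not require, this is the setting of [16, Remark 3.1].

### 1.1. The combined approach.

Ye and Zhu [16] replace the constraint $y\in S(x)$ by the inequality $f(x,y)-V(x)\le0$ together with the lower level KKT system. The resulting problem in $(x,y,u)$ is called CP. It is *partially calm* with parameter $\mu$ at a local solution if that solution locally minimizes $F+\mu(f-V)$ subject to the other constraints of CP.

Let $\bar u$ be the unique multiplier at $\bar y$, and let $I$ and $I_G$ be the active index sets of $g$ and $G$. Put

$$I_g:=\{j\in I:\bar u_j>0\},\qquad I_0:=I\setminus I_g,\qquad H:=\nabla^2_{yy}L,\qquad R:=\nabla_{(x,y)}(\nabla_yL),$$

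with $L$ evaluated at $u=\bar u$. The constraints in $I_0$ are called *biactive*. A point of $S(\bar x)\setminus\{\bar y\}$ is called a *tie*, and we set

$$T:=\{(z,u): z\text{ is a tie},\ u\in M^1(\bar x,z)\},\qquad \Delta(z,u):=\nabla_xL(\bar x,\bar y,\bar u)-\nabla_xL(\bar x,z,u).$$

**DEFINITION 1.1 (stationarity).** *Let $P\subseteq I_0$ and $Q:=I_0\setminus P$. Condition* KKT$(P)$ *holds if there are $\mu_i\ge0$ and $(y^i,u^i)\in T$, $i=1,\dots,N$, and vectors $\beta,\eta,\eta^G$ such that, with $\zeta:=\nabla_yg\,\beta$,*

$$0=\nabla F+\sum_{i=1}^N\mu_i\,(\Delta(y^i,u^i),0)+R^\top\beta+\nabla g^\top\eta+\nabla G^\top\eta^G, \tag{1.1}$$

$$\eta^G\ge0,\qquad \eta^G_i=0\ \ (i\notin I_G),\qquad \eta_j=0\ \ (j\notin I),\qquad \zeta_j=0\ \ (j\in I_g), \tag{1.2}$$

$$\eta_j\ge0\ \ (j\in P),\qquad \zeta_j\ge0\ \ (j\in Q). \tag{1.3}$$

*The point is* P-stationary *if* KKT$(P)$ *holds for every $P$. It is* S-stationary *if (1.1)–(1.2) hold with $\eta_j,\zeta_j\ge0$ for all $j\in I_0$. It is* M-stationary *if (1.1)–(1.2) hold and, for each $j\in I_0$, either $\eta_j,\zeta_j>0$ or $\eta_j\zeta_j=0$.*

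The substitution $\mu=\sum\mu_i$, $\mu\lambda^i=\mu_i$, $\eta^g=\eta+\mu\bar u$ turns (1.1)–(1.2) into [16, (3.13)–(3.16)]. The M-version is due to Ye [14].

Let $W:=\{\nabla_xL(\bar x,z,u):z\in S(\bar x),\,u\in M^1(\bar x,z)\}$. Problem CP is *weakly calm* with modulus $\mu$ if

$$\nabla F^\top e+\mu\Big(\nabla f^\top e-\min_{\xi\in W}\xi^\top e_x\Big)\ge0 \tag{1.4}$$

for all $e=(e_x,e_y)$ and $v$ that satisfy

$$\begin{gathered}Re+\nabla_yg^\top v=0,\qquad \nabla G_i^\top e\le0\ \ (i\in I_G),\qquad \nabla g_j^\top e=0\ \ (j\in I_g),\\ v_j=0\ \ (j\notin I),\qquad \nabla g_j^\top e\le0\le v_j\ \ (j\in I_0).\end{gathered}$$

It is *MPEC-weakly calm* if (1.4) holds for those $(e,v)$ that also satisfy $v_j\nabla g_j^\top e=0$ for $j\in I_0$.

**THEOREM 1.1 (Ye and Zhu [16, Theorem 3.2]).** *At a local solution, weak calmness implies S-stationarity, and MPEC-weak calmness implies P-stationarity.*

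Both implications can be reversed.

**PROPOSITION 1.1.** *If S-stationarity (P-stationarity) holds with $\sum\mu_i\le\mu$, then* CP *is weakly calm (MPEC-weakly calm) with modulus $\mu$.*

*Proof.* Take an admissible $(e,v)$. In the second case use the multipliers for $P=\{j\in I_0:v_j=0\}$. The numbers $\beta^\top Re=-\zeta^\top v$, $\eta^\top\nabla g\,e$ and $(\eta^G)^\top\nabla G\,e$ are nonpositive. Hence (1.1) gives $\nabla F^\top e+\sum\mu_i\Delta(y^i,u^i)^\top e_x\ge0$. Since $\nabla f^\top e=\nabla_xL^\top e_x$, the bracket in (1.4) is nonnegative and is at least each $\Delta(y^i,u^i)^\top e_x$. ∎

Thus checking the hypothesis of Theorem 1.1 amounts to checking its conclusion. To go further, one has to derive the conclusion from optimality and from properties of the data.

### 1.2. Later work.

Ke, Yao, Ye, and Zhang [9] proved that a partial calmness condition for the combined program is generic when $n=1$. Generic reductions to nonlinear programs were obtained in [3] for a scalar unconstrained follower and in [7] for $n=1$. Such results do not tell whether a given problem is exceptional. Ma, Yao, Ye, and Zhang [10] add second order conditions to CP and assume partial calmness of the new program. Directional calmness is used in [2], and a constant positive linear dependence condition in [15]. The recent directional first order approach of Bai, Yao, Ye, and Zhang [1] treats a fixed lower level set and requires a directional single-valued localization of the lower level stationary points. For moral hazard models with monotone likelihood ratios, Ke and Ryan [8] avoid the first order approach by a max-min-max reformulation.

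### 1.3. Monotone bilevel programs.

We replace calmness by the following sign conditions.

**(M1)** For $x$ near $\bar x$ and $y,z\in Y(x)$, the points $y\wedge z$ and $y\vee z$ belong to $Y(x)$, and
$$f(x,y\wedge z)+f(x,y\vee z)\le f(x,y)+f(x,z).$$

**(M2)** For $x$ near $\bar x$ and $y,z\in Y(x)$ near $\bar y$, if $y\le z$ and $f(x,z)\le f(x,y)$, then $F(x,z)\le F(x,y)$ and $G_i(x,z)\le G_i(x,y)$ for $i\in I_G$.

**(M3)** There are $d\in R^n$, $c>0$ and a box $\mathcal B\supseteq Y(\bar x)$ with nonempty interior such that
$$\nabla^2_{xy}f(\bar x,y)\,d\le-c\mathbf 1,\quad \nabla_xg(\bar x,y)\,d=0\quad(y\in\mathcal B),\qquad \nabla_xG_i^\top d<0\quad(i\in I_G).$$

Condition (M1) always holds when $m=1$. On a box it says that $\partial^2f/\partial y_i\partial y_j\le0$ for $i\ne j$, so the diagonal of the Hessian is unrestricted. Condition (M2) holds if $F$ and $G$ are nonincreasing in $y$, and it also admits participation constraints $f\le\text{const}$. Condition (M3) says that the leader has one incentive that pushes the follower upward.

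We call $g_j$ a *ceiling* if it is nondecreasing in $y$ near $(\bar x,\bar y)$, and a *floor* if it is nonincreasing there. Upper and lower bounds are the basic examples.

Our main result is Theorem 3.2. Under (A) and (M1)–(M3), it gives the combined KKT system at every local solution for which $\bar y$ is the greatest element of $S(\bar x)$. If the biactive constraints are ceilings, it gives the full S-stationarity conclusion of Theorem 1.1. It also gives the sign of $\beta$ and an a priori bound on the multipliers. The dimensions are arbitrary, $H$ may be singular, and ties may accumulate at $\bar y$. Theorem 3.3 adds an explicit exact penalty parameter for interior responses in a fixed set, under strict monotonicity of $F$ and Lipschitz continuity of the Hessian.

Two ideas are borrowed. The lattice argument comes from Topkis [13]. The emphasis on downward incentive constraints, and the relaxation of the follower's first order condition to an inequality, come from principal–agent theory; see Grossman and Hart [6] and Rogerson [12].

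Section 2 explains the method on an example where partial calmness fails. Section 3 proves a multiplier rule for general bilevel programs and deduces the monotone results. Section 4 gives applications and shows that the hypotheses and conclusions are sharp.

## 2. An example.

*Example 2.1.* Let $Y=[-1,0]$ and

$$F(x,y)=x_1-y-\tfrac13x_2^3,\qquad f(x,y)=y^4-x_2^2y^2-x_1y .$$

The origin is a local solution. To see this, put $t=-y$. If $t=0$ is optimal for the follower and $x$ is small, then
$$x_1\ge\max_{0\le t\le1}(x_2^2t-t^3)=\frac{2|x_2|^3}{3\sqrt3},$$
so $F\ge0$. If a small $t>0$ is optimal, then $x_1=2x_2^2t-4t^3$, and $f(x,-t)\le0$ gives $|x_2|\le\sqrt3\,t$. Hence $F\ge t-(4+\sqrt3)t^3>0$.

Now take $x=(s^4,s)$ and $y=0$ with $s>0$. This $y$ is a strict local minimizer of the lower level, with a positive multiplier. Since $V(x)\ge-s^4/4$, for every $\mu\ge0$ and all small $s$ we have

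$$F+\mu(f-V)\le s^4-\tfrac13s^3+\tfrac14\mu s^4<0 .$$

So CP is not partially calm, and adding local optimality conditions of any order for the follower does not repair this. Moreover $H=0$, strict complementarity fails, and the lower level stationary points have no single-valued localization at the origin.

The leader, however, is harmed only when the follower deviates downward. Suppose that $y\in Y$ satisfies just

$$\frac{f(x,y)-f(x,z)}{y-z}\le0\qquad\text{for all } z\in Y,\ z<y. \tag{2.1}$$

Then some element of $S(x)$ is at least $y$, and it is at least as good for the leader. So (2.1) can replace $y\in S(x)$. Each quotient in (2.1), including its limit as $z\uparrow y$, has derivative $-1$ in $x_1$. The one-sided system therefore has a Mangasarian–Fromovitz direction, whatever the Hessian is. This suggests that multipliers exist, and indeed the origin is S-stationary with $\beta=1$ and with $\eta=1$ for the constraint $y\le0$.

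## 3. The combined approach with one-sided deviations.

We first isolate the property that allows some deviations to be ignored. In the following definition, $y$ is a response proposed by the leader and $z$ is a true best response.

**DEFINITION 3.1 (decisive cone).** *Let $D\subseteq R^m$ be a polyhedral convex cone and let $J\subseteq I_0$. The pair $(D,J)$ is* decisive *at $(\bar x,\bar y)$ if the following hold.*

(D1) *The contingent cone to $S(\bar x)$ at $\bar y$ is contained in $D$.*

(D2) *To each $(x,y,z)$ near $(\bar x,\bar y,\bar y)$ with $y\in Y(x)$ and $z\in S(x)$ one can assign $z'\in Y(x)$ such that $\|z'-y\|\le\|z-y\|$,*
$$f(x,z')\le f(x,y),\qquad g_j(x,z')\le g_j(x,y)\ \ (j\in J),$$
$$F(x,z)\le F(x,z'),\qquad G_i(x,z)\le G_i(x,z')\ \ (i\in I_G),$$
*and $\operatorname{dist}(z'-y,D)=o(\|z'-y\|)$ as $(x,y,z')\to(\bar x,\bar y,\bar y)$.*

**PROPOSITION 3.1.** *At a local solution of* BLPP *the following pairs are decisive:*

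(a) *$D=R^m$ and $J=\emptyset$;*

(b) *$D=\{h:\nabla_yF^\top h\ge0\}$ and $J=\emptyset$, if the active components of $G$ do not depend on $y$;*

(c) *$D=-R^m_+$ and $J$ the set of biactive ceilings, if* (M1) *and* (M2) *hold and $\bar y$ is the greatest element of $S(\bar x)$.*

*Proof.* For (a), take $z'=z$.

In (b), a tie $z$ near $\bar y$ gives a feasible point of BLPP. Hence $F(\bar x,z)\ge F(\bar x,\bar y)$, which gives (D1). Take $z'=y$ if $F(x,z)\le F(x,y)$, and $z'=z$ otherwise. In the latter case $\nabla_yF^\top(z'-y)\ge-o(\|z'-y\|)$, as required.

In (c), (D1) is clear. Take $z'=y\wedge z$. Since $z$ is optimal, $f(x,y\vee z)\ge f(x,z)$, so (M1) gives $f(x,z')\le f(x,y)$. From $z'\le y$ we get $z'-y\in D$ and the inequalities for the ceilings. From $z'\le z$ and $f(x,z)\le f(x,z')$, condition (M2) gives the inequalities for $F$ and $G$. ∎

For a decisive pair and a partition $P,Q$ of $I_0$, define

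$$\begin{aligned}
K_P&:=\{h:\ \nabla_yg_j^\top h=0\ (j\in I_g),\ \ \nabla_yg_j^\top h\le0\ (j\in Q\cup J)\},\\
D_P&:=D\cap K_P,\qquad Z_P:=\{h\in D_P\setminus\{0\}:\ h^\top Hh=0\},\\
E_P&:=\{e:\ \nabla g_j^\top e=0\ (j\in I_g\cup Q),\ \ \nabla g_j^\top e\le0\ (j\in P),\ \ h^\top Re\ge0\ (h\in D_P)\}.
\end{aligned}$$

If $P\subseteq J$, then $K_P$ is the lower level critical cone. In that case hypothesis (i) below holds automatically, by the second order necessary condition under LICQ.

**THEOREM 3.1.** *Let $(\bar x,\bar y)$ be a local solution of* BLPP *satisfying* (A)*, let $(D,J)$ be decisive, and let $P\subseteq I_0$. Suppose that*

(i) *$h^\top Hh\ge0$ for all $h\in K_P$;*

(ii) *some $\bar e\in E_P$ satisfies*
$$\nabla G_i^\top\bar e<0\ \ (i\in I_G),\qquad h^\top R\bar e>0\ \ (h\in Z_P),\qquad \Delta(z,u)^\top\bar e_x<0\ \ ((z,u)\in T).$$

*Then* KKT$(P)$ *holds with $N\le n$ and $-\beta\in D_P$.*

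*Proof.* We build a compact family of linear inequalities, show that it admits no descent direction, and apply separation.

*Step 1: local coordinates.* Relabel the constraints so that $I\subseteq\{1,\dots,m\}$. By LICQ we can complete $(g_j)_{j\in I}$ by affine functions to a map $w=\Phi(x,y)\in R^m$ with $\Phi(\bar x,\bar y)=0$ and $\nabla_y\Phi$ nonsingular. Let $y=\Psi(x,w)$ be its local $C^2$ inverse, and put
$$\varphi(x,w):=f(x,\Psi(x,w)),\qquad B:=\nabla_w\Psi(\bar x,0),\qquad \tilde H:=B^\top HB .$$
Note that $\nabla_yg_j^\top B\kappa=\kappa_j$ for $j\in I$. Choose $\delta>0$ so that, within distance $2\delta$ of $\bar x$ and $\bar y$, these coordinates are valid, inactive constraints stay inactive, (D2) applies, and $(\bar x,\bar y)$ is optimal. In this region, $y\in Y(x)$ means $w_I\le0$.

Let $z=\Psi(\bar x,\omega)\in S(\bar x)$ lie in this region. Its multiplier $u$ is unique and supported in $I$, and we regard it as a vector in $R^m$ by padding with zeros. Differentiating $L(x,\Psi(x,w),u)=\varphi(x,w)+u^\top w$ and using $\nabla_yL(\bar x,z,u)=0$, we get

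$$\nabla\varphi(\bar x,\omega)=(\nabla_xL(\bar x,z,u),\,-u). \tag{3.1}$$

For a direction $e$, write $b:=\nabla\Phi\,e$, so that $b_j=\nabla g_j^\top e$ for $j\in I$. Differentiating the same identity twice with $u=\bar u$ gives

$$\nabla(\nabla_w\varphi)(\bar x,0)\,(e_x,b)=B^\top Re,\qquad \nabla^2_{ww}\varphi(\bar x,0)=\tilde H. \tag{3.2}$$

If $B\kappa\in Z_P$, then by (i) the vector $\kappa$ minimizes the quadratic form of $\tilde H$ on $B^{-1}K_P$. The coordinates in $P\setminus J$ are unrestricted in this cone. Hence

$$B\kappa\in Z_P\quad\Longrightarrow\quad(\tilde H\kappa)_j=0\ \ (j\in P\setminus J). \tag{3.3}$$

*Step 2: a compact family of functionals.* Let $\Lambda:=\{e:b_j=0\text{ for }j\in I_g\cup Q\}$. Let $b^J$ be $b$ with its components in $P\setminus J$ set to zero. Let $\mathcal A$ consist of the following linear functionals of $e\in\Lambda$:

1. $\nabla G_i^\top e$, for $i\in I_G$;
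2. $-\kappa^\top B^\top Re$, for $B\kappa\in Z_P$ with $\|\kappa\|=1$;
3. $\Delta(z,u)^\top e_x$, for $(z,u)\in T$ with $\|z-\bar y\|\ge\delta$;
4. for each tie $z=\Psi(\bar x,\omega)$ with $\|z-\bar y\|\le\delta$, the functional

$$a_z(e):=\frac{(\nabla\varphi(\bar x,0)-\nabla\varphi(\bar x,\omega))^\top(e_x,b^J)}{\|\omega\|}=\frac{\Delta(z,u)^\top e_x+\sum_{j\in P\cap J}u_j\nabla g_j^\top e}{\|\omega\|}. \tag{3.4}$$

The second equality follows from (3.1). By (ii), every member of $\mathcal A$ is negative at $\bar e$.

We claim that $\mathcal A$ is compact. The first two families are compact. So is the third, because MFCQ on the compact set $S(\bar x)$ bounds the multipliers uniformly (cf. [4]). In the fourth family we need only examine ties with $\omega\to0$ and $\omega/\|\omega\|\to\kappa$. Then $B\kappa\in D$ by (D1), $\kappa_I\le0$, and

$$0=\varphi(\bar x,\omega)-\varphi(\bar x,0)=-\bar u^\top\omega+\tfrac12\|\omega\|^2(\kappa^\top\tilde H\kappa+o(1)),\qquad -\bar u^\top\omega\ge0 .$$

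Division by $\|\omega\|$ gives $\kappa_j=0$ for $j\in I_g$. Division by $\|\omega\|^2$ gives $\kappa^\top\tilde H\kappa\le0$. Thus $B\kappa\in Z_P$ by (i). By (3.2) and (3.3),

$$a_z(e)\to-\kappa^\top B^\top Re+\kappa^\top\tilde H(b-b^J)=-\kappa^\top B^\top Re .$$

The limit belongs to the second family, which proves the claim.

*Step 3: there is no descent direction.* Suppose that some $e\in E_P$ satisfies

$$\nabla F^\top e<0,\qquad a(e)<0\quad\text{for all }a\in\mathcal A. \tag{3.5}$$

For small $\tau>0$ put $x_\tau=\bar x+\tau e_x$ and $y_\tau=\Psi(x_\tau,\tau b)$. Then $y_\tau\in Y(x_\tau)$ and $y_\tau=\bar y+\tau e_y+o(\tau)$. Since $\bar u^\top b=0$,

$$f(x_\tau,y_\tau)=V(\bar x)+\tau\nabla_xL^\top e_x+o(\tau). \tag{3.6}$$

Choose $z_\tau\in S(x_\tau)$. We let $\tau\downarrow0$ along a sequence and pass to subsequences as needed. By (A) and (3.6), $z_\tau\to z\in S(\bar x)$.

*Distant ties.* Suppose that $\|z-\bar y\|\ge\delta$. We use the classical estimate of Gauvin and Tolle [5]. Let $h$ satisfy $\nabla g_j(\bar x,z)^\top(-e_x,h)<0$ for all $j$ active at $z$. Then $z_\tau+\tau h\in Y(\bar x)$ for small $\tau$, so

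$$V(\bar x)\le f(x_\tau,z_\tau)+\tau\nabla f(\bar x,z)^\top(-e_x,h)+o(\tau).$$

Since $f(x_\tau,z_\tau)\le f(x_\tau,y_\tau)$, (3.6) gives $0\le\nabla_xL^\top e_x+\nabla f(\bar x,z)^\top(-e_x,h)$. By MFCQ, such $h$ are dense in the polyhedron defined by the corresponding weak inequalities. Minimizing over $h$ and using linear programming duality, we obtain
$$\max_{u\in M^1(\bar x,z)}\Delta(z,u)^\top e_x\ge0 .$$
This contradicts (3.5). Hence $\|z-\bar y\|<\delta$.

Let $z'_\tau=\Psi(x_\tau,\omega_\tau)$ be the point that (D2) assigns to $(x_\tau,y_\tau,z_\tau)$. Then

$$\varphi(x_\tau,\omega_\tau)\le\varphi(x_\tau,\tau b),\qquad (\omega_\tau)_I\le0,\qquad (\omega_\tau)_j\le\tau b_j\ \ (j\in J). \tag{3.7}$$

We may assume that $z'_\tau\to z'=\Psi(\bar x,\omega)$. Here $z'\in S(\bar x)$ and $\|z'-\bar y\|<\delta$.

*Nearby ties.* Suppose that $z'\ne\bar y$. By (3.7), $(\omega_\tau-\tau b^J)_I\le0$, so $\varphi(\bar x,\omega_\tau-\tau b^J)\ge V(\bar x)$. Therefore

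$$\varphi(x_\tau,\omega_\tau)\ge V(\bar x)+\tau\nabla\varphi(\bar x,\omega)^\top(e_x,b^J)+o(\tau).$$

Since $\nabla\varphi(\bar x,0)^\top(e_x,b^J)=\nabla_xL^\top e_x$, comparison with (3.6) and (3.7) gives $a_{z'}(e)\ge0$. This contradicts (3.5). Hence $z'=\bar y$.

*Vanishing deviations.* Put $k:=\omega_\tau-\tau b$ and $\rho:=\|k\|$, so that $\rho\to0$. We claim that $\rho=o(\tau)$. If not, we may assume that $\tau/\rho$ is bounded and that $k/\rho\to\kappa$. By (D2), $B\kappa\in D$. By (3.7), $k_j\le0$ for $j\in I_g\cup Q\cup J$. Set

$$\Theta:=\varphi(\bar x,k)-\varphi(\bar x,0)=-\bar u^\top k+\tfrac12\rho^2(\kappa^\top\tilde H\kappa+o(1)),\qquad\text{where } -\bar u^\top k\ge0. \tag{3.8}$$

The difference $\varphi(x_\tau,\tau b+k)-\varphi(x_\tau,\tau b)-\Theta$ equals

$$\tau\int_0^1\!\!\int_0^1k^\top\nabla(\nabla_w\varphi)(\bar x+s\tau e_x,\,s\tau b+tk)\,(e_x,b)\,ds\,dt .$$

So (3.2) and (3.7) give

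$$0\ge\Theta+\tau\rho\,(\kappa^\top B^\top Re+o(1)). \tag{3.9}$$

Dividing (3.9) by $\rho$ shows that $\kappa_j=0$ for $j\in I_g$. Thus $B\kappa\in D_P$, and $\kappa^\top B^\top Re\ge0$ because $e\in E_P$. Dividing (3.9) by $\rho^2$ now shows that $\kappa^\top\tilde H\kappa\le0$. Hence $B\kappa\in Z_P$, and (3.5) gives $\kappa^\top B^\top Re>0$. To contradict (3.9), it remains to prove that $\Theta\ge o(\tau\rho)$.

If $\rho/\tau$ is bounded, this follows from (3.8). Otherwise we may assume that $\tau=o(\rho)$. Define $r_j=\max\{k_j,0\}$ for $j\in P\setminus J$, and $r_j=0$ for all other $j$. Since $k_j\le-\tau b_j$ on $I$, we have $\|r\|=O(\tau)$. Also $(k-r)_I\le0$, so $\varphi(\bar x,k-r)\ge\varphi(\bar x,0)$. Consequently

$$\Theta\ge\int_0^1\nabla_w\varphi(\bar x,k-sr)^\top r\,ds=\big(-\bar u+\rho\tilde H\kappa+o(\rho)\big)^\top r=o(\tau\rho),$$

by $\bar u^\top r=0$ and (3.3). This proves the claim.

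It follows that $z'_\tau=\bar y+\tau e_y+o(\tau)$. By (D2) and (3.5), for small $\tau$,

$$F(x_\tau,z_\tau)\le F(x_\tau,z'_\tau)<F(\bar x,\bar y),\qquad G_i(x_\tau,z_\tau)\le G_i(x_\tau,z'_\tau)<0\ \ (i\in I_G).$$

Since $z_\tau\in S(x_\tau)$ and $\|z_\tau-\bar y\|<\delta$, this contradicts local optimality. So (3.5) has no solution in $E_P$.

*Step 4: separation.* The convex hull of $\mathcal A\cup\{\nabla F\}$ in the dual of $\Lambda$ is compact. By Step 3 and strict separation,

$$0\in\operatorname{co}(\mathcal A\cup\{\nabla F\})+E_P^\circ ,$$

where $E_P^\circ$ is the polar cone. Evaluating such a representation at $\bar e$ shows that the weight of $\nabla F$ is positive. We divide by that weight.

Since $D_P$ is finitely generated, Farkas' lemma shows that the elements of $E_P^\circ$ have the form $\sum_{j\in P}\eta_j\nabla g_j-R^\top h$ with $\eta_j\ge0$ and $h\in D_P$. A functional that vanishes on $\Lambda$ is a linear combination of the $\nabla g_j$ with $j\in I_g\cup Q$. By (3.4), each $a_z$ contributes a tie term and nonnegative multiples of $\nabla g_j$ with $j\in P$. Collecting terms gives (1.1)–(1.3) with $-\beta\in D_P$. Carathéodory's theorem for cones in $R^n$ reduces the number of ties to at most $n$. ∎

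*Remark 3.1.* For a fixed lower level set, the inequality on ties in (ii) is also used in [1]. A qualification that tests only directions of nonpositive curvature is known for convex lower levels; see the result of Gfrerer and Ye stated in [15, Theorem 4]. The essential feature of Theorem 3.1 is the cone $D$. For example, if $\bar y$ is interior and $H$ is singular, then (ii) cannot hold with $D=R^m$, because $Z_P$ contains opposite vectors. With $D=-R^m_+$, it can be verified without any knowledge of $H$ or of the ties.

**THEOREM 3.2 (monotone bilevel programs).** *Let $(\bar x,\bar y)$ be a local solution of* BLPP *satisfying* (A) *and* (M1)–(M3)*, and let $\bar y$ be the greatest element of $S(\bar x)$. Then (1.1)–(1.2) hold with $N\le n$ and*

$$\beta\ge0,\qquad \zeta_j\ge0\ \text{ for all }j\in I_0,\qquad \eta_j\ge0\ \text{ for all biactive ceilings }j,$$

$$\|\beta\|_1+\sum_{i=1}^N\mu_i\|\bar y-y^i\|_1\le\frac{\nabla_xF^\top d}{c}. \tag{3.10}$$

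*Moreover:*

(a) *If every biactive constraint is a ceiling, in particular if $I_0=\emptyset$, then the point is S-stationary and* CP *is weakly calm.*

(b) *If every biactive constraint is a ceiling or a floor, then the point is M-stationary.*

(c) *If $H$ is positive semidefinite on $\{h:\nabla_yg_j^\top h=0,\ j\in I_g\}$, then the point is P-stationary and* CP *is MPEC-weakly calm. This hypothesis holds if $|I_0|\le1$, and hence whenever $m=1$. It also holds if the constraints are bounds $\ell(x)\le y\le\ell'(x)$ and only lower bounds are biactive.*

(d) *If $g$ does not depend on $x$, the ties can be chosen to form a chain $y^1\le\dots\le y^N\le\bar y$.*

*Proof.* Use the decisive pair of Proposition 3.1(c) and $\bar e=(d,0)$. By (M3), $\nabla g\,\bar e=0$ and $R\bar e\le-c\mathbf 1$. Hence $h^\top R\bar e\ge c\|h\|_1$ for all $h\le0$. Every tie satisfies $z\le\bar y$, so integrating (M3) along the segment from $z$ to $\bar y$ gives

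$$\Delta(z,u)^\top d=(\nabla_xf(\bar x,\bar y)-\nabla_xf(\bar x,z))^\top d\le-c\|\bar y-z\|_1<0. \tag{3.11}$$

Thus hypothesis (ii) of Theorem 3.1 holds for every $P$.

For $P=J$, hypothesis (i) is automatic, and Theorem 3.1 gives multipliers with the stated signs. Taking the inner product of (1.1) with $\bar e$ and using (3.11) gives (3.10).

Statement (a) follows from these signs and Proposition 1.1. For a biactive floor, $\nabla_yg_j\le0$ and $\beta\ge0$ give $\zeta_j\le0$, so $\zeta_j=0$. This proves (b).

Under the hypothesis of (c), Theorem 3.1 applies to every $P$, and Proposition 1.1 gives MPEC-weak calmness. It remains to check the two special cases. Let $h$ lie in the stated subspace. If $|I_0|\le1$, then $h$ or $-h$ is a critical direction, so $h^\top Hh\ge0$. In the case of bounds, the off-diagonal entries of $H$ are nonpositive by (M1), and the vector $|h|$ of absolute values is critical. Hence $h^\top Hh\ge|h|^\top H|h|\ge0$.

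For (d) we use the uncrossing argument familiar from submodular optimization. By (M1), $S(\bar x)$ is a sublattice. For $y,z\in S(\bar x)$, the function
$$x\mapsto f(x,y)+f(x,z)-f(x,y\wedge z)-f(x,y\vee z)$$
is nonnegative near $\bar x$ and vanishes at $\bar x$, so its gradient there is zero. Since $\Delta$ does not depend on $u$ in this case,
$$\Delta(y)+\Delta(z)=\Delta(y\wedge z)+\Delta(y\vee z),\qquad \Delta(\bar y)=0 .$$
The points $y^i$ generate a finite sublattice. Consider the nonnegative weights $(\mu_z)$ on it that have the given total mass and the given value of $\sum\mu_z\Delta(z)$, and choose weights maximizing $\sum\mu_z(\mathbf 1^\top z)^2$. If two incomparable points had positive weight, moving equal weight from them to their meet and join would increase this sum. So the support is a chain. Delete $\bar y$ from it and apply Carathéodory's theorem again. The bound (3.10) follows from (1.1) as before. ∎

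*Remark 3.2.* Under (A) and (M1), $S(\bar x)$ is a compact sublattice and so has a greatest element. If $F(\bar x,\cdot)$ and $G(\bar x,\cdot)$ are nonincreasing on $Y(\bar x)$, replacing $\bar y$ by that element preserves global optimality. If in addition $F(\bar x,\cdot)$ is strictly decreasing, then every global solution already has the required form.

For interior responses, the bound (3.10) forces the lower level problem to be nondegenerate at the solution, with explicit constants.

**THEOREM 3.3 (explicit exact penalty).** *In the setting of Theorem 3.2, suppose that $g$ does not depend on $x$ and that $g(\bar y)<0$. Suppose that $\nabla_yF\le-\gamma\mathbf 1$ with $\gamma>0$, that $\nabla_yG_i\le0$ for $i\in I_G$, and that $\nabla^2_{yy}f(\bar x,\cdot)$ is Lipschitz on $\mathcal B$ with constant $M>0$. Then $\alpha:=\nabla_xF^\top d$ is positive, and*

$$\lambda_{\min}(H)\ge\frac{\gamma c}{\alpha},\qquad \|z-\bar y\|\ge\sigma:=\frac{3\gamma c}{\alpha M}\quad\text{for every tie }z .$$

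*Furthermore,* CP *is weakly calm with modulus*

$$\mu^*:=\frac{M\alpha^2}{3\gamma c^2},$$

*and it is partially calm with every parameter $\mu>\mu^*$.*

*Proof.* The $y$-component of (1.1) gives $H\beta\ge\gamma\mathbf 1$. So $\beta\ne0$, and $\alpha\ge c\|\beta\|_1>0$ by (3.10). The off-diagonal entries of $H$ are nonpositive, so its least eigenvalue $\lambda$ has an eigenvector $v\ge0$. We have
$$\lambda\,v^\top\beta=v^\top H\beta\ge\gamma\|v\|_1,\qquad 0\le v^\top\beta\le\|v\|_1\,\alpha/c .$$
Hence $\lambda\ge\gamma c/\alpha$.

For a tie $z$, Taylor's formula gives $0\ge\frac\lambda2\|z-\bar y\|^2-\frac M6\|z-\bar y\|^3$, so $\|z-\bar y\|\ge\sigma$. Now (3.10) gives $\sum\mu_i\le\alpha/(c\sigma)=\mu^*$, and Proposition 1.1 gives weak calmness.

We turn to partial calmness. Near $(\bar x,\bar y)$ the lower level KKT points form the graph of a $C^1$ function $y(x)$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, so
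$$\nabla y(\bar x)\,d=-H^{-1}\nabla^2_{xy}f\,d\ge0 .$$
Choose $\varepsilon\in(0,c\sigma)$ with $(\alpha+\varepsilon)/(c\sigma-\varepsilon)\le\mu$. For $x$ near $\bar x$, the derivative of $F(x,y(x))$ along $d$ is at most $\alpha+\varepsilon$, and that of $G_i(x,y(x))$ is negative for $i\in I_G$.

Let $O\subset Y$ be a small open ball around $\bar y$ on which $f(x,\cdot)$ is strictly convex for $x$ near $\bar x$. Put
$$\psi(x):=\max_{z\in Y\setminus O}\,[f(x,y(x))-f(x,z)].$$
Then $f(x,y(x))-V(x)=\max\{\psi(x),0\}$. If $\psi(\bar x)<0$, then $y(x)\in S(x)$ near $\bar x$, and partial calmness follows from local optimality. Otherwise the maximizers at $\bar x$ are the ties. Danskin's formula, upper semicontinuity of the set of maximizers, and (3.11) then give $\psi'(x;d)\le-(c\sigma-\varepsilon)$ for $x$ near $\bar x$.

Take $x$ near $\bar x$ with $G(x,y(x))\le0$, and put
$$t=\frac{\max\{\psi(x),0\}}{c\sigma-\varepsilon},\qquad x'=x+td .$$
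Then $\psi(x')\le0$, so $(x',y(x'))$ is feasible for BLPP, and it is close to $(\bar x,\bar y)$. Therefore

$$F(\bar x,\bar y)\le F(x,y(x))+(\alpha+\varepsilon)t\le F(x,y(x))+\mu\,\big(f(x,y(x))-V(x)\big).\qquad ∎$$

## 4. Illustrative examples.

We begin with the problem that motivated the combined approach.

*Example 4.1 (Mirrlees [11]; see [16, Example 2.1]).* Let
$$F=(x-2)^2+(y-1)^2,\qquad f=-xe^{-(y+1)^2}-e^{-(y-1)^2}.$$
The solution is $\bar x=1$, $\bar y\approx0.9575$, and $S(\bar x)=\{-\bar y,\bar y\}$. Restricting $y$ to $[-0.99,0.99]$ does not change $S(x)$ near $\bar x$. On this interval $\nabla^2_{xy}f=2(y+1)e^{-(y+1)^2}>0$ and $\nabla_yF<0$. So Theorems 3.2 and 3.3 apply with $d=-1$, and these two signs establish partial calmness. Equation (1.1) has the unique solution $\beta\approx0.05$, $\mu_1\approx2.04$. In particular, the infimum of the exact penalty parameters is positive.

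This example also shows that $\mu^*$ is optimal up to an absolute constant. For positive $\theta_1,\theta_2,s,t$, replace $F,f,d$ by $\theta_1F(x,sy)$, $\theta_2f(x,sy)$, $td$, and rescale the interval. The constants $(M,\alpha,\gamma,c)$ are multiplied by
$$(\theta_2s^3,\ \theta_1t,\ \theta_1s,\ \theta_2st),$$
so they can be given arbitrary positive values. Both $\mu^*$ and the infimum of the exact penalty parameters are multiplied by $\theta_1/\theta_2$, and their ratio is unchanged.

*Example 4.2 (moral hazard).* An agent chooses an effort $y$ in a compact interval. Outcome $j$ has probability $\pi_j(y)$, and the contract gives the agent utility $x_j$ at that outcome. Thus $f=C(y)-\sum x_j\pi_j(y)$, where the cost $C$ and the $\pi_j$ are twice continuously differentiable. The upper level constraints are a participation constraint $f\le\text{const}$ and lower bounds on $x$.

Suppose that expected output has a positive derivative in $y$. Let $d$ be the vector of outputs, shifted by a constant so that $d>0$. Then (A), (M1) and (M3) hold, and (M2) holds wherever $\nabla_yF<0$. Hence every local solution at which $\nabla_yF<0$ and the agent takes the largest optimal effort is P-stationary. No convexity or likelihood ratio condition is needed.

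*Example 4.3 (none of (M1)–(M3) can be dropped).* In each case $Y=[-1,1]^m$, there is no $G$, and $S(0)=\{0\}$.

(i) Let $f=y^4+x_2y^2-x_1y$ and $F=x_2+3y^2$. An interior point $y\in S(x)$ satisfies $x_2+2y^2\ge0$. For $y=0$ this is the second order necessary condition. For $y\ne0$ it follows from stationarity, which gives
$$0\le f(x,-y)-f(x,y)=4y^2(x_2+2y^2).$$
So the origin is a local solution. Conditions (M1) and (M3) hold with $d=(1,0)$, but the $x_2$-component of (1.1) reads $0=1$.

(ii) Let $m=2$, $s=y_1-y_2$, $t=y_1+y_2$, and
$$f=\tfrac12(t-x_3)^2+s^4+x_2s^2-x_1s,\qquad F=x_2+3s^2+x_3-t .$$
Feasible points near the origin satisfy $t=x_3$ and, as in (i), $x_2+2s^2\ge0$. So the origin is a local solution. Conditions (M2) and (M3) hold with $d=(0,0,1)$, but the $x_2$-component of (1.1) again reads $0=1$.

(iii) Let $f=\frac14y^4+x^2y$ and $F=x-y$. Near the origin $S(x)=\{-|x|^{2/3}\}$, so the origin is a local solution. Conditions (M1) and (M2) hold, and the inequality in (M3) holds with $c=0$. The $y$-component of (1.1) reads $0=-1$.

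*Example 4.4 (the cases of Theorem 3.2 are distinct).* First let $Y=[0,1]$, $f=\frac12y^2-xy$, $F=x-y$ and $G=-x$. The origin is a solution, and Theorem 3.2 applies with $d=1$. There is one biactive floor, so the origin is P-stationary. Equation (1.1) gives $\eta=\beta-1$, while $\zeta=-\beta$. Hence the origin is not S-stationary, and (a) does not extend to floors.

Next let $Y=[0,1]\times[-1,0]$, $G=-x_1$, and
$$f=\tfrac12(y_1^2+y_2^2)-3y_1y_2-x_1y_1-x_2y_2,\qquad F=2x_1+x_2-y_1-y_2 .$$
Here $S(0)=\{0\}$ and the Hessian is indefinite, so for small $x$ the lower level solutions lie on the coordinate axes. For $x_1\ge0$ there are two candidates. The point $(x_1,0)$ is optimal only if $x_2\ge-x_1$, and then $F=x_1+x_2\ge0$. At the point $(0,\min\{x_2,0\})$ we have $F\ge2x_1\ge0$. So the origin is a local solution.

Theorem 3.2(b) applies with $d=(1,1)$ and shows that the origin is M-stationary. On the other hand, (1.1) forces $\beta_2=1$ and $\beta_1\le2$, and the multiplier of the floor $-y_1\le0$ is then $\beta_1-4<0$. So the origin is not P-stationary, and by Theorem 1.1 CP is not MPEC-weakly calm. Theorem 3.2 therefore gives a necessary condition at a solution where neither hypothesis of Theorem 1.1 holds.
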